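# Approximate Bregman near neighbors can be hard despite bounded asymmetry: A cell-probe lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate near-neighbor algorithms for Bregman divergences depend on structural constants such as $\mu$-defectiveness. Known lower bounds explain this dependence by the *asymmetry* of the divergence. We show that for general Bregman divergences the dependence persists when the asymmetry is an absolute constant.

For $C\log n\le d\le\sqrt n$ we construct a Bregman divergence $D$ on a convex domain in $\mathbb R^d$ with $D(x,x')\le 4D(x',x)$ everywhere. After a nonlinear embedding, $D$ is within a factor $6$ of squared Euclidean distance, so it also satisfies a relaxed triangle inequality. Yet for a small absolute constant $\varepsilon_0>0$, every randomized, adaptive $(1+\varepsilon_0)$-near-neighbor structure on $n$ points that makes $t$ probes, reading at most $n^{2/3}$ bits in all, needs $2^{\Omega(\sqrt{d\log n}/t)}$ cells. The divergence is non-decomposable, non-explicit, and depends on $n$ and $d$.

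The bound is tight in terms of the condition number $\chi$. For asymmetry at most $4$, accuracy $\varepsilon_0$, a large enough constant number of probes and $C\le\chi\le n^{1/5}$, the worst-case space is $n^{\Theta(\chi)}$.

## 1 Introduction

A Bregman divergence measures how far a convex function lies above its tangent plane. Squared Euclidean distance is the basic example. For it, a $(1+\varepsilon)$-approximate near-neighbor query takes $O(1)$ probes into a table of polynomial size, in any dimension [IM, KOR]. Other Bregman divergences can be far from symmetric and far from satisfying any triangle inequality, and these two defects are usually blamed for the difficulty of working with them.

Abdullah, Moeller and Venkatasubramanian [AMV] gave the first provable approximate near-neighbor algorithms for decomposable Bregman divergences on restricted domains. They observed that a triangle inequality relaxed by a constant factor was too weak for their analysis, and introduced a stronger property, $\mu$-defectiveness. They asked whether the dependence on it can be removed. Abdullah and Venkatasubramanian [AV] then showed that some structural parameter is needed, by proving a lower bound that grows with the asymmetry.

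This leaves open whether the two defects are the whole difficulty. Suppose that a Bregman divergence is symmetric and satisfies the triangle inequality, both up to small constants. Can it be searched like a Euclidean space? We show that in high dimensions it cannot.

**Theorem 1.1.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds. Let $n\ge2$ and $C\ln n\le d\le\sqrt n$, and put $k=\sqrt{8d/\ln n}$. There are a bounded open convex set $\Omega\subset\mathbb R^d$ and a strictly convex, continuously differentiable $\phi:\Omega\to\mathbb R$ whose Bregman divergence $D$ has these properties.*

1. *$D(x,x')\le4D(x',x)$ for all $x,x'\in\Omega$.*
2. *There is a map $z$ from $\Omega$ to a Euclidean space with $\|z(x)-z(x')\|^2\le D(x,x')\le6\|z(x)-z(x')\|^2$. In particular, $D(x,x'')\le12(D(x,x')+D(x',x''))$.*
3. *$D$ has condition number at most $Ck$, and $\sqrt D$ is right-sided $C\sqrt k$-defective.*
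4. *Suppose a randomized cell-probe structure solves the $(1+\varepsilon_0)$-near-neighbor problem on $n$ points of $\Omega$ with $S$ cells of $m$ bits and $t$ adaptive probes, where $tm\le n^{2/3}$. Then*
$$t\log_2S\ \ge\ \sqrt{d\ln n/8}\ =\ (k\ln n)/8 .$$
*This holds for the right-sided, left-sided and symmetrized problems.*

Polynomial space therefore requires $\Omega(\sqrt{d/\log n})$ probes. In terms of the defectiveness bound $\mu=C\sqrt k$, the space is $n^{\Omega(\mu^2/t)}$. By part 2 and [IM, KOR], the *same* divergence admits a $7$-approximation with $O(1)$ probes and polynomial space. The hardness appears only at small approximation factors, which is where [AMV] found the relaxed triangle inequality insufficient.

A short upper bound (Section 8) shows that the exponent has the right order.

**Corollary 1.2.** *Let $n$ be large and $C'\le\chi\le n^{1/5}$, for a suitable absolute constant $C'$. Consider the right-sided $(1+\varepsilon_0)$-near-neighbor problem for divergences of asymmetry at most $4$ and condition number at most $\chi$, in dimensions $d\le\sqrt n$, with data points and cells of $\Theta(d)$ bits. With a sufficiently large constant number of probes, the optimal worst-case space is $n^{\Theta(\chi)}$.*

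The construction is probabilistic. It gives no lower bound for any particular classical divergence, or in fixed dimension.

### 1.1 Overview of Techniques

We start from a hard problem about sign vectors: decide whether a query has correlation about $k^{-1/2}$ with some data point. In Euclidean space this correlation changes distances by a factor of only $1+O(k^{-1/2})$. We want a divergence in which it changes them by a constant factor. The difficulty is that the asymmetry must stay bounded for *all* pairs in a convex domain, including pairs that are arbitrarily close.

**Splittings.** We draw data and queries from two random codes of exponential size. On any *patch* of $O(k)$ codewords, the magnified correlation matrix is the sum of a matrix with short rows and a matrix with short columns. Different patches need different splittings.

**Choosing a splitting smoothly.** We represent a point by a sparse combination $c$ of data codewords, a sparse combination $w$ of query codewords, and a Euclidean residual. A quadratic program with weights $|c_u|^{4/3}$ and $|w_v|^{4/3}$ selects the splitting. The main estimate (Section 4) says that changing the splitting costs no more than the curvature of $|t|^{4/3}$ can absorb. The divergence is then a small multiplicative perturbation of an explicit expression whose asymmetry is at most $2+\sqrt3$ (Section 5).

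**Gluing.** An $\ell_1$ penalty keeps $c$ and $w$ sparse. Any two points can thus be compared inside one patch, and the local functions fit together into a single convex function (Section 6). A rectangle argument then gives the lower bound (Section 7).

## 2 Related Work

The algorithms of [AMV] are for constant dimension. Abdelkader, Arya, da Fonseca and Mount [AAFM] improved the bounds and removed decomposability, assuming a condition called admissibility. They remark that admissibility appears more restrictive than bounded asymmetry.

The closest lower bound is that of [AV]. For a sum of identical one-dimensional divergences with asymmetry $\kappa$, a *non-adaptive* $c$-approximate structure with $t$ probes needs space $\Omega(dn^{1+\Omega(L/ct)})$, where $L=\min(\kappa,d/\log n)$. That result covers natural divergences and large $c$, but it is polynomial when $\kappa$ is constant. Bounds of the form $2^{\Omega(d/t)}$ are known for exact search in the Hamming cube [BR]. For approximate Euclidean search, Andoni, Indyk and Pătraşcu [AIP] showed that the space exponent $\Theta(\varepsilon^{-2})$ is optimal for constantly many probes. Our rectangle argument follows the communication method of [MNSW], and uses hypercontractivity in the spirit of [PTW]. Communication for inner products in normed spaces is studied in [ABF].

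The construction borrows several ideas from functional analysis. Joining two well-behaved spaces by an almost linear map is the *twisted sum* construction [ELP, KP]. Splitting a matrix into row-bounded and column-bounded parts comes from the theory of Schur multipliers [DD]. The embedding in part 2 of the theorem uses the Mazur map. A recent preprint [Sup] builds an exotic super-reflexive space from locally Hilbertian pieces. These works concern norms, whereas we must compare $D(x,x')$ with $D(x',x)$ at every location and scale. We use none of their results.

## 3 Definitions

For a differentiable, strictly convex $\phi$ on an open convex set, the *Bregman divergence* is
$$D_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle .$$
Its *asymmetry* is $\sup_{x\ne x'} D_\phi(x,x')/D_\phi(x',x)$. It has *condition number* at most $\chi$ if $a\|x-x'\|^2\le D_\phi(x,x')\le\chi a\|x-x'\|^2$ for some $a>0$. Following [AMV], a distance $\mathsf d$ is *right-sided $\mu$-defective* if $|\mathsf d(x,q)-\mathsf d(x',q)|\le\mu\,\mathsf d(x',x)$ for all $x,x',q$.

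**The computation model.** In the right-sided $(1+\varepsilon)$-near-neighbor problem we preprocess a radius $R$ and a set $P$ of at most $n$ points. Given $q$, we must answer yes if $\min_{p\in P}D(p,q)\le R$, and no if this minimum exceeds $(1+\varepsilon)R$. The left-sided problem uses $D(q,p)$, and the symmetrized problem uses the average of the two. Each query must be answered correctly with probability $2/3$. Only memory probes are charged. Computation, shared random bits and knowledge of $\phi$ are free.

**Notation.** Unmarked norms are Euclidean, and $t^{1/3}$ is the real cube root. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to such constants. For a quantity $a$ with a primed version, $\Delta a=a'-a$. Put
$$g(t)=\tfrac34|t|^{4/3},\qquad \hat t=\operatorname{sgn}(t)|t|^{2/3}.$$
For vectors, $g$ is summed over the coordinates and the hat is applied to each coordinate. The next lemma is proved in Appendix A.

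**Lemma 3.1.** *For reals $a,b$, not both zero:*

1. *$\frac3{16}(\hat a-\hat b)^2\le D_g(a,b)\le(\hat a-\hat b)^2$ and $D_g(a,b)\le(2+\sqrt3)D_g(b,a)$;*
2. *$(\hat a-\hat b)^2\asymp(a-b)^2(|a|+|b|)^{-2/3}$.*

*For vectors $c,c'$ in the unit ball of $\ell_{4/3}$, we have $\|\Delta c\|^2\le\|\Delta c\|_{4/3}^2\le C\|\Delta\hat c\|^2$.*

**Definition 3.2 (Sparse system).** Let $U,V$ be disjoint finite sets, $k\ge1$ and $0<\delta\le1/4$. A *patch* is a set $X\subseteq U\cup V$ with $|X|\le30k$. Given vectors $\alpha_u,\beta_v\in\mathbb R^d$ for $u\in U$ and $v\in V$, write
$$\alpha c=\sum_u c_u\alpha_u,\qquad \beta w=\sum_v w_v\beta_v,\qquad b_{uv}=\langle\alpha_u,\beta_v\rangle/\delta .$$
The vectors form a *$(k,\delta)$-system* if, for every patch $X$ and all $c,w$ supported in $X$,
$$\|\alpha c\|^2\le\delta\sqrt k\,\|c\|^2,\qquad\|\beta w\|^2\le\delta\sqrt k\,\|w\|^2,\tag{S1}$$
$$\sum_{u,v\in X}b_{uv}^2\le|X|/4.\tag{S2}$$

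The letters $u$ and $v$ always denote elements of $U$ and $V$. In Sections 4–6 we fix a $(k,\delta)$-system, where $\delta$ is a sufficiently small absolute constant. The constants $C$ in those sections do not depend on $\delta$. Put
$$\lambda=k^{-1/4},\qquad f(c)=g(c)+\lambda\|c\|_1 .$$
Note that $f(c)\le3/4$ implies $\|c\|_{4/3}\le1$ and $\|c\|_1\le1/\lambda$.

We use Danskin's theorem in the following form. Consider a maximum or minimum of functions indexed by a compact set, with values and gradients jointly continuous. It is differentiable wherever all optimal indices give the same gradient, and that is its gradient.

## 4 Properties of Splittings

Fix a patch $X$. For a matrix $B$ indexed by $(X\cap U)\times(X\cap V)$, define the *loads*
$$L_u(B)=\sum_{v\in X}B_{uv}^2,\qquad L_v(B)=\sum_{u\in X}(b_{uv}-B_{uv})^2 .$$
Call $B$ a *splitting* if every load is at most $1$. The splittings form a compact convex set. For $c,w$ supported in $X$, let
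$$J(c,w,B)=c^{\top}Bw+\sum_u|c_u|^{4/3}L_u(B)+\sum_v|w_v|^{4/3}L_v(B),$$
and let $\Psi_X(c,w)$ be the minimum of $J(c,w,B)$ over all splittings.

**Lemma 4.1.**

1. *Some splitting has all loads at most $1/4$.*
2. *$\Psi_X$ is continuously differentiable, and for any optimal $B$,*
$$\partial_{c_u}\Psi_X=(Bw)_u+\tfrac43c_u^{1/3}L_u(B),\qquad\partial_{w_v}\Psi_X=(B^\top c)_v+\tfrac43w_v^{1/3}L_v(B).$$
3. *$\Psi_X(c,w)$ is nondecreasing in $X$. If $Z=\operatorname{supp}c\cup\operatorname{supp}w$, there is a set $Y$ with $Z\subseteq Y\subseteq X$, $|Y|\le2|Z|$ and $\Psi_Y(c,w)=\Psi_X(c,w)$.*

*Proof.* (1) By (S2) and the fractional form of Hall's theorem, each weight $b_{uv}^2$ can be divided between $u$ and $v$ so that no index receives more than $1/4$ in total. If $u$ receives the fraction $\theta_{uv}$, take $B_{uv}=\theta_{uv}b_{uv}$.

(2) By strict convexity, all optimal splittings agree on the entries with $c_u\ne0$ or $w_v\ne0$. The displayed expressions depend only on those entries, so Danskin's theorem applies. Limits of optimal splittings are optimal, so the gradient is continuous.

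(3) Restricting a splitting to a smaller patch that contains $Z$ gives a splitting and does not increase $J$. This proves monotonicity.

By (1), Slater's condition holds. So an optimal $B$ minimizes $J+\sum_i\nu_i(L_i-1)$ over all matrices, for multipliers $\nu_i\ge0$ such that $L_i(B)=1$ whenever $\nu_i>0$. Put $s_u=|c_u|^{4/3}+\nu_u$, $s_v=|w_v|^{4/3}+\nu_v$ and $Y=\{i:s_i>0\}$. Each entry $B_{uv}$ minimizes
$$c_uw_vB_{uv}+s_uB_{uv}^2+s_v(b_{uv}-B_{uv})^2 .$$
Hence a pair with exactly one index in $Y$ contributes nothing to the load of that index. The restriction of $B$ to $Y$ therefore satisfies the optimality conditions on $Y$, with the same value of $J$.

If $i\in Y\setminus Z$, the linear term vanishes on every pair containing $i$. On these pairs $B_{uv}$ lies between $0$ and $b_{uv}$. Since $L_i(B)=1$, summing over such $i$ gives
$$|Y\setminus Z|\le2\sum_{u,v\in Y}b_{uv}^2\le|Y|/2 .\qquad\square$$

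The next lemma is the main estimate. It says that in each variable separately, $\Psi_X$ is no more curved than $g$, up to a constant.

**Lemma 4.2.** *Let $c,c',w,w'$ be supported in $X$ and lie in the unit ball of $\ell_{4/3}$. Then*
$$|\Psi_X(c',w)-\Psi_X(c,w)-\langle\nabla_c\Psi_X(c,w),\Delta c\rangle|\le C\|\Delta\hat c\|^2,$$
$$|\Psi_X(c,w')-\Psi_X(c,w)-\langle\nabla_w\Psi_X(c,w),\Delta w\rangle|\le C\|\Delta\hat w\|^2 .$$
*If $B$ and $B'$ are optimal at $(c,w)$ and $(c',w')$, then*
$$\|(\Delta B)w\|_4^4+\|(\Delta B)^\top c\|_4^4\le C(\|\Delta\hat c\|^2+\|\Delta\hat w\|^2).$$

*Proof.* A difference $H$ of two splittings has all rows and all columns of norm at most $2$. Hölder's inequality gives
$$|(Hw)_u|\le\Big(\sum_vH_{uv}^2|w_v|^{4/3}\Big)^{1/4}\Big(\sum_vH_{uv}^2\Big)^{1/4}\Big(\sum_v|w_v|^{4/3}\Big)^{1/2}\le\sqrt2\Big(\sum_vH_{uv}^2|w_v|^{4/3}\Big)^{1/4}.\tag{1}$$

Let $\tilde B$ be optimal at $(c',w)$. Put $H=\tilde B-B$, $Q_u=(\Delta\hat c_u)^2$ and
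$$W_u=\sum_v(|c_u|^{4/3}+|w_v|^{4/3})H_{uv}^2 .$$
The expression inside the first absolute value equals
$$\tfrac43\sum_uL_u(B)D_g(c_u',c_u)-G,\qquad\text{where } G=J(c',w,B)-J(c',w,\tilde B)\ge0 .$$
The first term lies between $0$ and $\frac43\sum Q_u$, so it remains to bound $G$.

Since $B$ minimizes the quadratic $J(c,w,\cdot)$ on a convex set, $J(c,w,\tilde B)-J(c,w,B)\ge\sum W_u$. Consequently $G\le\sum_u(A_u-W_u)$, where
$$A_u=|\Delta c_u|\,|(Hw)_u|+\big||c_u'|^{4/3}-|c_u|^{4/3}\big|\,\big|L_u(B)-L_u(\tilde B)\big| .$$
We claim that $A_u\le W_u/2+CQ_u$.

*Case 1: $|\Delta c_u|<|c_u|/2$.* Here $Q_u\asymp|c_u|^{-2/3}(\Delta c_u)^2$. We have $|c_uw_v|^{1/3}\le(|c_u|^{4/3}+|w_v|^{4/3})^{1/2}$, so Cauchy–Schwarz gives
$$|(Hw)_u|\le|c_u|^{-1/3}W_u^{1/2}\Big(\sum_v|w_v|^{4/3}\Big)^{1/2}\le|c_u|^{-1/3}W_u^{1/2}.$$
Also $\big||c_u'|^{4/3}-|c_u|^{4/3}\big|\le C|c_u|^{1/3}|\Delta c_u|$, and
$$|L_u(B)-L_u(\tilde B)|\le2\Big(\sum_vH_{uv}^2\Big)^{1/2}\le2|c_u|^{-2/3}W_u^{1/2}.$$
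Thus $A_u\le C\sqrt{Q_uW_u}$, which proves the claim.

*Case 2: $|\Delta c_u|\ge|c_u|/2$.* Here $|c_u|+|c_u'|\le5|\Delta c_u|$ and $Q_u\asymp|\Delta c_u|^{4/3}$. Loads lie in $[0,1]$, so the second term of $A_u$ is at most $CQ_u$. By (1), the first term is at most $CQ_u^{3/4}W_u^{1/4}$. Young's inequality proves the claim.

We conclude that
$$G+\tfrac12\sum_uW_u\le C\|\Delta\hat c\|^2,\tag{2}$$
which gives the first inequality.

For the second, write $c^\top Bw=c^\top bw+(-c)^\top(b-B)w$. The first term is independent of $B$ and linear in $w$. The same proof therefore applies with $U$ and $V$ exchanged and $B$ replaced by $(b-B)^\top$. It also gives the analogue of (2).

For the last inequality, pass from $(c,w)$ to $(c',w)$ and then to $(c',w')$. Applying (2) to the first step and its analogue to the second gives
$$\sum_{u,v}|w_v|^{4/3}(\Delta B_{uv})^2\le C(\|\Delta\hat c\|^2+\|\Delta\hat w\|^2).$$
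Now (1) bounds $\|(\Delta B)w\|_4^4$. Passing through $(c,w')$ bounds $\|(\Delta B)^\top c\|_4^4$ in the same way. $\square$

## 5 Computing the divergence on a patch

Consider triples $(r,c,w)$ with $r\in\mathbb R^d$, and with $c,w$ supported in a patch $X$ and lying in the unit ball of $\ell_{4/3}$. The *position*, *slope* and *value* of such a triple are
$$x=r+\alpha c,\qquad y=r+\beta w,\qquad\mathcal L=\tfrac12\|r\|^2+\langle r,\beta w\rangle+f(c)-f(w)+\delta\Psi_X(c,w).$$
We will define $\phi(x)$ by minimizing $\mathcal L$ over $c$ and maximizing it over $w$, with $x$ fixed. We first study the resulting stationarity conditions.

**Definition 5.1.** Let $\operatorname{supp}c\subseteq T\subseteq X\cap U$. The triple is *critical on $(X,T)$* if
$$\langle\alpha_u,y\rangle-\delta\,\partial_{c_u}\Psi_X=c_u^{1/3}+\lambda\xi_u\qquad(u\in T),\tag{C1}$$
$$\langle\beta_v,r\rangle+\delta\,\partial_{w_v}\Psi_X=w_v^{1/3}+\lambda\xi_v\qquad(v\in X).\tag{C2}$$
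Here each $\xi_i$ lies in $[-1,1]$, and equals the sign of the corresponding coordinate when that coordinate is nonzero.

By Lemma 4.1, with $B$ optimal these conditions read
$$e_u:=\langle\alpha_u,r\rangle+\delta((b-B)w)_u=\big(1+\tfrac{4\delta}3L_u(B)\big)c_u^{1/3}+\lambda\xi_u,\tag{3}$$
$$e_v:=\langle\beta_v,r\rangle+\delta(B^\top c)_v=\big(1-\tfrac{4\delta}3L_v(B)\big)w_v^{1/3}+\lambda\xi_v.\tag{4}$$

For two triples, put
$$E=\tfrac12\|\Delta r\|^2+D_g(c',c)+D_g(w,w'),\qquad Q=\|\Delta r\|^2+\|\Delta\hat c\|^2+\|\Delta\hat w\|^2 .$$
Lemma 3.1 gives $\frac3{16}Q\le E\le Q$.

**Lemma 5.2.** *If two triples are critical on the same $(X,T)$, then*
$$0.98\,E\le\mathcal L'-\mathcal L-\langle y,\Delta x\rangle\le1.02\,E,\qquad\|\Delta x\|^2+\|\Delta y\|^2\le C\sqrt k\,Q .$$

*Proof.* The second assertion follows from (S1) and Lemma 3.1. For the first, expanding the definitions gives
$$\mathcal L'-\mathcal L-\langle y,\Delta x\rangle=\tfrac12\|\Delta r\|^2+\langle r',\beta\Delta w\rangle-\langle y,\alpha\Delta c\rangle+f(c')-f(c)-f(w')+f(w)+\delta\,\Delta\Psi_X .$$
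Substitute (C1) for the unprimed triple and (C2) for the primed one. The right side becomes $E+\delta R_1+R_2$, where
$$R_1=\Delta\Psi_X-\langle\nabla_c\Psi_X(c,w),\Delta c\rangle-\langle\nabla_w\Psi_X(c',w'),\Delta w\rangle,$$
$$R_2=\lambda\sum_{u\in T}c_u'\,\Delta\xi_u-\lambda\sum_{v\in X}w_v\,\Delta\xi_v .$$
Adding and subtracting $\Psi_X(c',w)$ writes $R_1$ as a difference of two remainders from Lemma 4.2. Hence $|R_1|\le CQ$.

The term $R_2$ comes from the corners of the $\ell_1$ norm. An index $u$ contributes only if $c_u'\ne0$ and $c_uc_u'\le0$. For such $u$ we have $|c_u'|^{4/3}\le(\Delta\hat c_u)^2$. Moreover, the change in each of the two terms on the right of (3) is zero or has the sign of $c_u'$. Therefore $\lambda|\Delta\xi_u|\le\min(2\lambda,|\Delta e_u|)$. By Hölder's inequality, the first sum in $R_2$ has absolute value at most
$$Q^{3/4}\,\big\|\min(2\lambda,|\Delta e_u|)_{u\in T}\big\|_4 .$$
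Now write
$$\Delta e_u=\langle\alpha_u,\Delta r\rangle+\delta((b-B')\Delta w)_u-\delta((\Delta B)w)_u .$$
We bound the fourth power of the truncated $\ell_4$ norm of each term, using $\min(2\lambda,|a|)^4\le4\lambda^2a^2$ for the first two.

- By (S1), the first term gives at most $4\lambda^2\delta\sqrt k\|\Delta r\|^2\le4\delta Q$.
- The columns of $b-B'$ have norm at most $1$. So the second gives at most $4\lambda^2\delta^2\|\Delta w\|_1^2\le4\lambda^2\delta^2\sqrt{30k}\,\|\Delta w\|_{4/3}^2\le C\delta^2Q$.
- By Lemma 4.2, the third gives at most $C\delta^4Q$.

Thus the first sum is at most $C\delta^{1/4}Q$ in absolute value. The second sum is bounded in the same way, using (4), the inequality $1-4\delta/3>0$, and
$$\Delta e_v=\langle\beta_v,\Delta r\rangle+\delta(B'^\top\Delta c)_v+\delta((\Delta B)^\top c)_v .$$
Altogether $|\delta R_1+R_2|\le C\delta^{1/4}Q$, which is at most $E/50$ for small $\delta$. $\square$

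Adding the first estimate of the lemma in both orders gives
$$\langle\Delta x,\Delta y\rangle\asymp Q.\tag{5}$$
In particular, two triples that are critical on the same $(X,T)$ and have the same position are equal.

## 6 The general case: gluing the patches

Call $(c,r)$ *admissible* if $f(c)\le3/4$, $\|r\|\le1$ and $|\operatorname{supp}c|\le2k$. For a patch $X\supseteq\operatorname{supp}c$, let
$$h_X(c,r)=\max\big\{\langle r,\beta w\rangle-f(w)+\delta\Psi_X(c,w)\ :\ \operatorname{supp}w\subseteq X,\ f(w)\le\tfrac34\big\}.$$

**Lemma 6.1.** *For admissible $(c,r)$, this objective is strictly concave in $w$. Its maximizer satisfies $|\operatorname{supp}w|\le k$ and $h_X(c,r)\ge\frac18\|w\|_{4/3}^{4/3}$. If $h_X(c,r)<1/100$, then (C2) holds.*

*Proof.* For small $\delta$, Lemmas 4.2 and 3.1 show that $g/2-\delta\Psi_X(c,\cdot)$ is convex on the feasible set. So the objective is a concave function minus $g/2$. It is strictly concave, and its maximum exceeds its value at $0$ by at least $\frac12D_g(0,w)=\frac18\|w\|_{4/3}^{4/3}$. The value at $0$ is $\delta\Psi_X(c,0)\ge0$.

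If $w_v\ne0$, then decreasing $|w_v|$ is feasible, and optimality forces $|e_v|>\lambda$. By (S1) and the bound on the rows of $B$,
$$\|(e_v)_{v\in X}\|\le\sqrt\delta\,k^{1/4}\|r\|+\delta\|c\|_1\le2\sqrt\delta\,k^{1/4}.\tag{6}$$
Hence $|\operatorname{supp}w|\le4\delta\sqrt k/\lambda^2\le k$.

It follows that $f(w)\le g(w)+\|w\|_{4/3}$. This is less than $3/4$ when $h_X<1/100$. In that case $w$ is an interior maximizer, which gives (C2). $\square$

Let $h(c,r)$ be the maximum of $h_X(c,r)$ over all patches $X\supseteq\operatorname{supp}c$. Call a patch *active* at $(c,r)$ if it attains this maximum. Lemmas 4.1(3) and 6.1 have two consequences.

- Some active patch has size at most $2(|\operatorname{supp}c|+k)$.
- Every patch containing an active patch is active, and by uniqueness it has the same maximizer $w$.

We can now define the generating function. Put
$$F_x(c)=f(c)+\tfrac12\|x-\alpha c\|^2+h(c,x-\alpha c),$$
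$$\phi(x)=\min\{F_x(c):(c,x-\alpha c)\text{ admissible},\ |\operatorname{supp}c|\le k\},\qquad\Omega=\{x:\phi(x)<1/100\},$$
with $\min\emptyset=\infty$.

Fix $T\subseteq U$ with $|T|\le2k$. For $c$ supported in $T$, we have
$$h=\max\{h_X:X\supseteq T,\ |X|\le8k\},\tag{7}$$
which is continuous. So the minimum defining $\phi$ is attained, and $\phi$ has compact sublevel sets. In particular $\phi$ is lower semicontinuous and $\Omega$ is bounded. The three terms of $F_x$ are nonnegative. Thus $F_x(c)<1/100$ makes the constraints on $f(c)$ and $\|r\|$ strict, and $\Omega$ is open.

For each $x\in\Omega$, fix a minimizer $c(x)$ and put $r(x)=x-\alpha c(x)$. Fix an active patch $Y(x)$ of size at most $4k$, and let $w(x)$ be its maximizer.

**Lemma 6.2.** *Let $x\in\Omega$ and $\operatorname{supp}c(x)\subseteq T\subseteq U$ with $|T|\le2k$. Let $X\supseteq T\cup Y(x)$ with $|X|\le20k$. Then $(r(x),c(x),w(x))$ is critical on $(X,T)$, and its value is $\phi(x)$.*

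*Proof.* The value is $\phi(x)$ because $X$ is active, and (C2) follows from Lemma 6.1. It remains to prove (C1).

We first show that $h$, as a function on $\mathbb R^T\times\mathbb R^d$, is differentiable at each point with $f(c)<3/4$ and $\|r\|<1$. By Danskin's theorem, each $h_{X_1}$ with $X_1\supseteq T$ is differentiable there, with gradient $(\delta\nabla_c\Psi_{X_1}(c,w),\beta w)$ at its maximizer $w$.

Suppose that $X_1,X_2\supseteq T$ are active, with $|X_1|\le8k$ and $|X_2|\le20k$. Their union is a patch. The function $h_{X_1\cup X_2}$ dominates both $h_{X_1}$ and $h_{X_2}$, and agrees with them at the point. So all three gradients coincide. By (7), $h$ is differentiable with this common gradient.

Now let $\tilde c$ minimize $F_x$ over all admissible choices supported in $T$. Since $F_x(\tilde c)\le\phi(x)$, it is an interior minimizer. By the gradient formula, its first-order condition is (C1), in any active patch of size at most $20k$ that contains $T$.

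By (3), every $u\in\operatorname{supp}\tilde c$ has $|e_u|>\lambda$. The computation (6), with the columns of $b-B$ and $\|w\|_1\le1/\lambda$, gives $|\operatorname{supp}\tilde c|\le k$. Hence $F_x(\tilde c)\ge\phi(x)$. So $c(x)$ is itself a minimizer over $\mathbb R^T$, and it satisfies (C1). $\square$

**Theorem 6.3.** *For every $(k,\delta)$-system with $\delta$ a sufficiently small absolute constant, $\Omega$ is convex, $\phi$ is strictly convex and continuously differentiable on $\Omega$, and parts 1–3 of Theorem 1.1 hold.*

*Proof.* Given $x,x'\in\Omega$, take $T=\operatorname{supp}c(x)\cup\operatorname{supp}c(x')$ and $X=Y(x)\cup Y(x')$. Write $y(x)=r(x)+\beta w(x)$. Lemmas 6.2 and 5.2 give
$$0.98\,E\le\phi(x')-\phi(x)-\langle y(x),x'-x\rangle\le1.02\,E.\tag{8}$$

By (5) and Lemma 5.2, $\|\Delta y\|^2\le C\sqrt k\langle\Delta x,\Delta y\rangle$. So $y$ is $C\sqrt k$-Lipschitz, and
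$$\|\Delta x\|^2/(C\sqrt k)\le Q\le C\sqrt k\,\|\Delta x\|^2.\tag{9}$$
Together with (8), this shows that $\nabla\phi=y$.

By (8), any point of the segment $[x,x']$ that lies in $\Omega$ has value at most $\max(\phi(x),\phi(x'))<1/100$. By lower semicontinuity, the segment has no first point outside $\Omega$. Thus $\Omega$ is convex. Strict convexity of $\phi$ and the bound on the condition number follow from (8) and (9).

By Lemma 3.1, the asymmetry is at most $(2+\sqrt3)\cdot1.02/0.98<4$. For part 2, take
$$z(x)=(0.98\cdot3/16)^{1/2}\,\big(r(x),\hat c(x),\hat w(x)\big),$$
and note that $(16/3)\cdot1.02/0.98<6$.

Finally, for $x\ne q$ the gradient of $\sqrt{D(x,q)}$ in $x$ is $(y(x)-y(q))/(2\sqrt{D(x,q)})$. By Lemma 5.2, its norm is at most $Ck^{1/4}$. Since $\|x-x'\|\le Ck^{1/4}\sqrt{D(x',x)}$, the distance $\sqrt D$ is right-sided $C\sqrt k$-defective. $\square$

## 7 The lower bound

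From now on $\delta$ is fixed. Let $n,d,k$ be as in Theorem 1.1. By increasing the constant in that theorem, we may assume that $n$ and $k$ exceed any given constant. Put
$$\rho=k^{-1/2},\qquad\ell=\rho^2d=(k\ln n)/8,\qquad N=\lceil e^{20\ell}\rceil .$$
For $\sigma,\tau\in\{\pm1\}^d$, let $K(\sigma,\tau)=\prod_j(1+\rho\sigma_j\tau_j)$. Call the pair *near* if $\langle\sigma,\tau\rangle\ge\rho d/2$, and *far* if $\langle\sigma,\tau\rangle<\rho d/4$. Let $K^*$ equal $K$ on near pairs and $0$ elsewhere.

We use the following tail bound [Mau]. If $Z_1,\dots,Z_j$ are independent copies of a random variable $Z\ge0$, then
$$\Pr\Big[\tfrac1j\sum_i Z_i\le\mathbb EZ-a\Big]\le\exp\big(-ja^2/(2\,\mathbb EZ^2)\big).\tag{10}$$

### 7.1 The hard points

The next lemma lists the properties of random codes that we need. It is proved in Appendix B. Averages over $u$ and $v$ are uniform.

**Lemma 7.1.** *There are an absolute constant $C_0\ge1$ and sign vectors $(\sigma_i)_{i\in U\cup V}$, with $|U|=|V|=N$, such that the following hold, and also hold with $U$ and $V$ exchanged.*

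1. *$|\langle\sigma_i,\sigma_j\rangle|\le C_0\rho d$ for $i\ne j$. For every patch $X$, the matrix with columns $(\sigma_i)_{i\in X}$ has squared operator norm at most $C_0d$, and $\sum_{u,v\in X}\langle\sigma_u,\sigma_v\rangle^2\le(C_0\rho d)^2|X|/4$.*
2. *All but a $1/(100n)$ fraction of the pairs $(\sigma_u,\sigma_v)$ are far.*
3. *$M_v:=\mathbb E_uK^*(\sigma_u,\sigma_v)\ge1/2$ for every $v$.*
4. *$\mathbb E_u\big(\mathbb E_{v\in A}K(\sigma_u,\sigma_v)\big)^2\le10n^{1/4}$ for every $A\subseteq V$ with $|A|\ge e^{-\ell}N$.*

Obtain $\alpha_u$ and $\beta_v$ by multiplying $\sigma_u$ and $\sigma_v$ by $(\delta\sqrt k/(C_0d))^{1/2}$. By part 1, they form a $(k,\delta)$-system with
$$b_{uv}=\langle\sigma_u,\sigma_v\rangle/(C_0\rho d).$$
All these vectors have squared length $\delta\sqrt k/C_0$. Inner products between vectors with distinct indices are at most $\delta$ in absolute value. Let $\phi$ be the function given by Theorem 6.3.

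**Lemma 7.2.** *Put $s=1/10$ and $\omega=C_0(\lambda+s)/(\delta\sqrt k)$. The points $p_u=(s^3+\omega)\alpha_u$ and $q_v=\omega\beta_v$ lie in $\Omega$, and*
$$D(p_u,q_v)=\Gamma_1-(s^3+\omega)^2\delta\,b_{uv},\qquad D(q_v,p_u)=\Gamma_2-\omega^2\delta\,b_{uv},$$
*where $\Gamma_1,\Gamma_2\le1$ do not depend on $u$ or $v$.*

*Proof.* For large $k$ we have $\omega\delta\le\lambda$, and both $\omega$ and $\lambda$ are as small as we please. Let $\mathbf 1_i$ denote a coordinate vector.

Consider the triple $(\omega\alpha_u,\,s^3\mathbf 1_u,\,0)$ on any patch containing $u$. Take the splitting from Lemma 4.1(1) and set row $u$ to zero. The result is a splitting, since $b_{uv}^2\le1/2$. It has $J=0$ and is optimal, so $\Psi_X$ and its gradient vanish. Condition (3) holds at $u$ because $\omega\|\alpha_u\|^2=s+\lambda$. At every other index $|e_i|\le\omega\delta\le\lambda$. So the triple is critical. Its position is $p_u$, its slope is $\omega\alpha_u$, and its value is
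$$\tfrac34s^4+\lambda s^3+\tfrac12\omega(\lambda+s).$$

Similarly, consider $(\omega\beta_v,\,0,\,s^3\mathbf 1_v)$ on any patch containing $v$. An optimal splitting is obtained by setting column $v$ equal to that of $b$. Then $(b-B)w=0$ and $L_v(B)=0$, and (3) and (4) hold as before. The position is $q_v$, the slope is $(s^3+\omega)\beta_v$, and the value is
$$\tfrac14s^4+\tfrac12\omega(\lambda+s).$$

In both cases, (C2) and concavity show that the given $w$ is the maximizer on an active patch containing the relevant index. So the stated value equals $F_x(c)$. It is less than $1/100$, and hence the point $x$ lies in $\Omega$.

By Lemma 6.2 and (5), the triple equals $(r(x),c(x),w(x))$. The values and slopes above are therefore those of $\phi$. Substituting them into the definition of $D$ proves the lemma. $\square$

Both $D(p_u,q_v)$ and its symmetrization thus have the form
$$\Gamma-\gamma\,\frac{\langle\sigma_u,\sigma_v\rangle}{\rho d},\qquad\text{with }\Gamma\le1\text{ and }\gamma\ge\frac{s^6\delta}{2C_0}.$$
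Put $R=\Gamma-\gamma/2$ and $\varepsilon_0=s^6\delta/(8C_0)$. Near pairs have distance at most $R$, and far pairs have distance greater than $R+\gamma/4\ge(1+\varepsilon_0)R$. Near pairs exist, so $R>0$.

### 7.2 Proof of Theorem 1.1

Only part 4 remains. We take data from the $p_u$ and queries from the $q_v$. For the left-sided problem we exchange these roles, which Lemma 7.1 permits. Suppose for a contradiction that $S^t\le2^\ell$.

We use two input distributions. Under $\mathcal D_0$, the query index $v$ and the data indices $u_1,\dots,u_n$ are independent and uniform. By Lemma 7.1(2), this is a no-instance with probability at least $0.99$. Under $\mathcal D_1$, one uniformly chosen $u_i$ is redrawn with density $K^*(\sigma_u,\sigma_v)/M_v$. This is always a yes-instance. The density of $\mathcal D_1$ with respect to $\mathcal D_0$ is
$$\frac1n\sum_i\frac{K^*(\sigma_{u_i},\sigma_v)}{M_v}.$$
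By averaging, we can fix the random bits of the structure so that
$$\Pr_{\mathcal D_0}[\text{no}]-\Pr_{\mathcal D_1}[\text{no}]\ge0.99\cdot\tfrac23-\tfrac13>0.3.\tag{11}$$

A *transcript* lists the addresses probed, their contents, and the answer. The inputs that produce a given transcript form a rectangle $A\times\mathcal P$, with $A\subseteq V$ and $\mathcal P\subseteq U^n$. There are at most $2^{\ell+tm+1}$ transcripts in all, and at most $2^{\ell+1}$ for each fixed data set. Call a transcript *large* if $|A|\ge e^{-\ell}N$. The other transcripts have total $\mathcal D_0$-probability at most $2^{\ell+1}e^{-\ell}\le0.01$.

For a large transcript, let
$$\eta(u)=\mathbb E_{v\in A}\big[K^*(\sigma_u,\sigma_v)/M_v\big].$$
This function is nonnegative and has mean $1$. By Lemma 7.1(3) and (4), its second moment is at most $40n^{1/4}$. By (10), the average $\frac1n\sum_i\eta(u_i)$ exceeds $0.9$ except with probability $\exp(-n^{3/4}/8000)$. Therefore
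$$\mathcal D_1(A\times\mathcal P)\ge0.9\,\mathcal D_0(A\times\mathcal P)-\exp(-n^{3/4}/8000).$$
Sum this over the large transcripts that answer no. Since $\ell+tm\le2n^{2/3}$, the error terms total at most $0.01$ for large $n$. We obtain
$$\Pr_{\mathcal D_1}[\text{no}]\ge\Pr_{\mathcal D_0}[\text{no}]-0.12,$$
which contradicts (11). $\square$

## 8 A matching upper bound

The upper bound is an application of Euclidean dimension reduction [IM, KOR] to the points and their gradients.

**Lemma 8.1.** *Suppose $D_\phi$ has asymmetry at most $4$ and condition number at most $\chi$, and let $0<\varepsilon\le1$. The right-sided $(1+\varepsilon)$-near-neighbor problem can be solved with $O(1)$ probes and $n^{O(\chi/\varepsilon^2)}$ cells, each large enough to hold a data point and a cell address.*

*Proof.* Rescale so that $R=1$ and $\|\Delta x\|^2\le D\le\chi\|\Delta x\|^2$. Write $x^*=\nabla\phi(x)$.

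For smooth $\phi$, the average Hessian along a segment has eigenvalues in $[0,2\chi]$. Hence
$$\|p^*-q^*\|^2\le2\chi\langle p-q,p^*-q^*\rangle\le10\chi D(p,q).$$
The general case follows by mollification. Put $\Lambda=\sqrt{10\chi}$.

Suppose some $p\in P$ has $D(p,q)\le1$. Two Euclidean $2$-approximate searches then find $p_1,p_2\in P$ with $\|p_1-q\|\le2$ and $\|p_2^*-q^*\|\le2\Lambda$, each with probability $0.99$. They use $O(1)$ probes and polynomial space. Every $p$ with $D(p,q)\le1$ satisfies $\|p-p_1\|\le3$. Moreover,
$$D(p,q)=D(p,p_2)-\langle p-p_1,\ q^*-p_2^*\rangle+(\text{a term independent of }p).$$

Apply a Johnson–Lindenstrauss map into $j=O(\chi\varepsilon^{-2}\log n)$ dimensions. Round each coordinate of the image of $q^*-p_2^*$, independently and without bias, to a multiple of $\Lambda/\sqrt j$. By Hoeffding's inequality, with probability $0.9$ the rounded vector has norm at most $5\Lambda$ and determines the inner product above to within $\varepsilon/2$, for all $p\in P$ with $\|p-p_1\|\le3$.

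There are $2^{O(j)}$ rounded vectors of that norm. For each of them and each pair $(p_1,p_2)$, store the candidate with the smallest estimate. This candidate has $D(p,q)\le1+\varepsilon$. The query algorithm answers yes exactly when it retrieves a point satisfying this inequality. $\square$

*Proof of Corollary 1.2.* The upper bound is Lemma 8.1. An address has $O(\chi\log n)$ bits and is computed by the query algorithm, so the final table stores only data points. For the lower bound, apply Theorem 1.1 with $d=\lfloor(\chi/C)^2(\ln n)/8\rfloor$. Then $Ck\le\chi$ and $k=\Omega(\chi)$. Each hard point is described by its $d$ signs. $\square$

## 9 Further work

Our construction cannot bring the asymmetry below that of $|t|^{4/3}$. We do not know whether a similar cell-probe bound holds when the asymmetry is close to $1$. We also do not know whether one holds for every constant approximation factor, or whether $\sqrt d$ can be replaced by a larger power of $d$. Finally, it would be useful to have an explicit example whose generating function can be evaluated in polynomial time.

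## Appendix A. Proofs from Section 3

*Proof of Lemma 3.1.* Write $a=i^3$ and $b=j^3$. Then
$$D_g(a,b)=\tfrac34i^4+\tfrac14j^4-i^3j=\tfrac14(i-j)^2(3i^2+2ij+j^2).$$
For $\kappa=2+\sqrt3$, the form $\kappa(i^2+2ij+3j^2)-(3i^2+2ij+j^2)$ has positive diagonal and determinant $2\kappa^2-8\kappa+2=0$. It is therefore nonnegative, which proves the asymmetry bound.

If $ij\ge0$, then
$$\frac{D_g(a,b)}{(\hat a-\hat b)^2}=\frac14+\frac{i^2}{2(i+j)^2}\in\Big[\frac14,\frac34\Big].$$
If $ij<0$, then $(\hat a-\hat b)^2=(i^2+j^2)^2$. The lower bound follows from $3i^4+j^4\ge\frac34(i^2+j^2)^2$, and the upper bound from $|i^3j|\le i^4/4+i^2j^2$.

Part 2 follows from the mean value theorem when $a$ and $b$ have the same sign and are within a factor $2$ of each other. Otherwise both sides are comparable to $(|a|+|b|)^{4/3}$.

Finally, part 2 and Hölder's inequality give
$$\sum_u|\Delta c_u|^{4/3}\le C\|\Delta\hat c\|^{4/3}\Big(\sum_u(|c_u|+|c_u'|)^{4/3}\Big)^{1/3}\le C\|\Delta\hat c\|^{4/3}.\qquad\square$$

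## Appendix B. Proofs from Section 7

*Proof of Lemma 7.1.* Choose all signs independently and uniformly. We show that each property fails with probability tending to $0$ as $k$ and $n$ grow. The exchanged versions follow by symmetry. Note that $k\le\ell$ and $30k\le d$, and that there are at most $e^{21\ell j}$ patches of size $j$.

(1) The pairwise bound follows from Hoeffding's inequality, since $\rho d=\sqrt{d\ell}$.

A $d\times j$ sign matrix has operator norm at most $C(\sqrt d+\sqrt j+a)$ except with probability $2e^{-a^2}$ [Ver]. There are $e^{O(d)}$ patches, so taking $a=C\sqrt d$ gives the operator norm bound.

Now condition on vectors $(\sigma_v)_{v\in V}$ that satisfy this bound. For a patch $X$, let
$$\Phi=\Big(\sum_{u,v\in X}\langle\sigma_u,\sigma_v\rangle^2\Big)^{1/2}.$$
This is a convex, $C\sqrt d$-Lipschitz function of the remaining signs, with mean at most $|X|\sqrt d$. By Talagrand's convex concentration inequality [Ver], it exceeds its mean by $Ca\sqrt d$ with probability at most $2e^{-a^2}$. Take $a=5\sqrt{\ell|X|}$ and a union bound. Since $|X|\le30\ell$, we get $\Phi^2\le Cd\ell|X|$ for every patch.

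(2) By Hoeffding's inequality, a pair fails to be far with probability at most $e^{-\ell/32}=n^{-k/256}$. Apply Markov's inequality.

(3) For fixed $\tau$, the function $K(\cdot,\tau)$ is the density of a vector $\rho$-correlated with $\tau$. So $\mathbb E_\sigma K^*\ge1-e^{-\ell/8}\ge3/4$. Also $\mathbb E_\sigma K^2=(1+\rho^2)^d\le e^\ell$. By (10), $\Pr[M_v<1/2]\le\exp(-Ne^{-\ell}/32)$. Take a union bound over $v$.

(4) View $K_\tau=K(\cdot,\tau)$ as an element of $L_2(\{\pm1\}^d)$, and write $K_v$ for $K_{\sigma_v}$. The hypercontractive inequality [OD], with exponent $1+\rho^{-2}=1+k$, states that
$$\mathbb E_\tau|\langle\psi,K_\tau\rangle|^{1+k}\le1\qquad\text{whenever }\|\psi\|_{L_2}\le1 .$$
With $\theta=e^{\ell/k}=n^{1/8}$, it gives $\mathbb E_\tau(\langle\psi,K_\tau\rangle-\theta)_+\le\theta^{-k}=e^{-\ell}$.

Symmetrization and the contraction principle [Ver] give
$$\mathbb E\sup_{\|\psi\|\le1}\Big[\mathbb E_v(\langle\psi,K_v\rangle-\theta)_+-\mathbb E_\tau(\langle\psi,K_\tau\rangle-\theta)_+\Big]\le2\,\mathbb E\Big\|\frac1N\sum_v\pm K_v\Big\|_{L_2}\le\frac{2e^{\ell/2}}{\sqrt N}.$$
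So with high probability the supremum is at most $e^{-\ell}$. Then every $A$ of density at least $e^{-\ell}$ satisfies $\mathbb E_{v\in A}\langle\psi,K_v\rangle\le\theta+2$ for all unit $\psi$. That is, $\|\mathbb E_{v\in A}K_v\|_{L_2}\le\theta+2$.

It remains to replace the average over the cube by the average over $U$. Let
$$\zeta_{vv'}=\mathbb E_u\big[K_v(\sigma_u)K_{v'}(\sigma_u)\big]-\langle K_v,K_{v'}\rangle .$$
Its second moment is at most $\mathbb EK^4/N\le e^{7\ell}/N$. So with high probability $\mathbb E_{v,v'}\zeta_{vv'}^2\le e^{-2\ell}$. By Cauchy–Schwarz, the average of $|\zeta_{vv'}|$ over $A\times A$ is then at most $1$. The quantity in part 4 is thus at most $(\theta+2)^2+1\le10n^{1/4}$. $\square$
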